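# Parallel Gaussian Process Bandit Optimization Within Logarithmic Factors of the Sequential Bayes Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

How close can an algorithm that runs its experiments in batches come to the best algorithm that runs them one at a time? For rewards drawn from a Gaussian process, existing general bounds do not say. They are expressed through the maximum information gain, which can overstate the difficulty of a prior by a polynomial factor. We introduce Gaussian Process Batch Thompson Gradient (GP-BTG), an index rule with no tuning parameters. For every Gaussian prior on a finite decision set $D$, we bound its expected cumulative regret by the regret of the Bayes-optimal sequential policy plus the unavoidable cost of one batch, up to a factor polylogarithmic in $|D|$ and the horizon. The same rule satisfies the classical information gain bound with no multiplicative penalty for batching. It runs in polynomial time, handles delayed feedback, and extends to continuous decision sets. We also show that some power of $\log|D|$ must be lost, and that no tuning of the GP-BUCB rule gives a comparable guarantee.

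**Keywords:** Gaussian process, batch, delayed feedback, Bayes-optimal policy, regret bound

## 1. Introduction

When experiments are slow, it is natural to start several before any of them has finished. Each decision then rests on less data than it would in a sequential study, and we would like to know how much reward this costs.

Desautels et al. (2014) gave a general answer for Gaussian process (GP) models. Their main theorem bounds the regret of the GP-BUCB algorithm after $T$ rounds by $O(e^{C}\sqrt{T\alpha_T\gamma_T})$. Here $\gamma_T$ is the maximum information gain, $\alpha_T$ is a confidence parameter, and $C$ bounds the information carried by pending experiments. Much later work has concentrated on the factor $e^C$. However, when the reward is drawn from the prior, the factor $\sqrt{T\gamma_T}$ can itself be far too large.

This leaves a *statistical* question: is the optimal sequential regret attainable in parallel, whatever the prior? It also leaves a *computational* one: can that regret be approached without solving the dynamic program that defines it? We answer both affirmatively, up to logarithmic factors. Let $R_T^\star$ be the least expected regret of any sequential policy for the given prior, let $B$ be the batch size, and let $L\asymp\log(|D|T)$. Our contributions are as follows.

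- We introduce GP-BTG. For every zero-mean prior and a fixed noise level, we prove
$$\mathbb E R_T=O\big(L^3R_T^\star+L\,B\,\mathbb E\max f+1\big).$$
Every batch policy has regret at least $\max\{R_T^\star,\,B\,\mathbb E\max f\}$, so the bound is nearly tight for each prior separately. We also treat arbitrary prior means.
- We prove that the same rule has expected regret $O(\sqrt{T\gamma_T\log|D|})+(B-1)\,\mathbb E\max f$, without initialization.
- We show that $O(L\log T)$ batches, scheduled in advance, suffice to come within polylogarithmic factors of $R_T^\star$ for every prior.
- We give priors on which GP-BTG has regret $\tilde O(T^{1/4})$, while the GP-BUCB bound is $\Omega(T)$ and every tuning of GP-BUCB has regret $\Omega(\sqrt T)$. We also show that the logarithmic loss cannot be replaced by a constant.

Our results concern the two Bayesian cases of the GP-BUCB theorem, and they are bounds in expectation. We do not address its third, frequentist case.

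Section 2 reviews the literature and Section 3 sets up the problem. Section 4 presents the algorithm and the main theorem. Section 5 removes the dependence on the noise level, Section 6 discusses computation, and Section 7 gives the two examples. The longer proofs are in the appendices.

## 2. Related Work

We draw on three lines of research.

### 2.1 Multi-armed Bandits

For independent arms, Bayes-optimal behavior is well understood under discounting (Gittins, 1979) and for long horizons (Lai, 1987). With correlated arms, it can pay to play an action that is known to be poor. Lattimore and Szepesvári (2017) show that optimistic rules and Thompson sampling miss such opportunities. Information-directed sampling (Russo and Van Roy, 2018) is designed to exploit them, and its guarantees are stated through an information ratio. We know of no earlier efficient policy that is proved to be within polylogarithmic factors of the Bayes-optimal regret for all Gaussian priors, even when $B=1$.

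Our proof strategy is inspired by the theory of decision trees. O'Donnell et al. (2005) and Schramm and Steif (2010) constrain adaptive algorithms through the probabilities with which they query each variable. Blanc et al. (2021) use influences to build query strategies that compete with the optimal one. Our Lemma 9 plays a similar role for noisy Gaussian measurements.

### 2.2 Bayesian Optimization

Srinivas et al. (2010) introduced regret bounds based on $\gamma_T$, and Russo and Van Roy (2014) proved such bounds for Thompson sampling. Over the unit ball of a reproducing kernel Hilbert space (RKHS), regret $\Omega(\sqrt{T\gamma_T/\log T})$ is unavoidable for every nonconstant continuous kernel on a compact domain (Ma and Scarlett, 2026).

The Bayesian setting is different. Regret $\tilde O(\sqrt T)$ is known for smooth one-dimensional priors (Scarlett, 2018), for Brownian motion (Wang et al., 2022), and, with high probability, for sufficiently smooth Matérn priors (Iwazaki, 2025). Each of these results relies on the sample path properties of particular priors.

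The form of our decision rule follows the online knowledge gradient of Ryzhov et al. (2012), which adds a multiple of a one-step value of information to the posterior mean. We use a different value of information.

### 2.3 Parallel Selection

Bayesian regret bounds for parallel selection were developed further by Kandasamy et al. (2018) and by Sugiura et al. (2026), who obtain $\tilde O(\sqrt{BT\gamma_{T/B}})$. In the RKHS setting, Vakili et al. (2023) obtain $\tilde O(\sqrt{T\gamma_T})$ plus an additive delay term. Takeno and Iwazaki (2026) prove an additive penalty for batch Thompson sampling without initialization. Li and Scarlett (2022) and Ma et al. (2026) study how few batches suffice. All of these upper bounds are in terms of the maximum information gain.

## 3. Problem Setting and Background

In round $t$ we choose $x_t\in D$, which generates the observation $y_t=f(x_t)+\varepsilon_t$. The noise variables are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$, and are independent of $f$. Except in Corollary 4, we assume $2\le|D|<\infty$. Let $x^*$ be the first maximizer of $f$ in a fixed ordering of $D$. The cumulative regret is $R_T=\sum_{t\le T}[f(x^*)-f(x_t)]$.

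### 3.1 The Problem: Parallel or Delayed Selection

We use the feedback mappings of Desautels et al. (2014). The action $x_t$ may depend on internal randomness and on $y_1,\dots,y_{\mathrm{fb}[t]}$, where $\mathrm{fb}[t]\le t-1$. The mapping is nondecreasing and nonrandom, and the algorithm need not know it in advance. Batches of size $B$ correspond to $\mathrm{fb}[t]=B\lfloor (t-1)/B\rfloor$, and a delay of $B$ corresponds to $\mathrm{fb}[t]=\max\{t-B,0\}$. Let
$$d_s=\big|\{t:\mathrm{fb}[t]<s<t\}\big|$$
count the decisions made while $y_s$ is pending. In both examples, $d_s\le B-1$.

### 3.2 Modeling f via Gaussian Processes

We assume $f\sim P_0=\mathcal{GP}(\mu_0,k)$, with an arbitrary known mean and $k(x,x)\le1$. Let $\mathcal F_j$ be generated by the algorithm's randomness and $y_1,\dots,y_j$. Given $\mathcal F_j$, the law $P_j$ of $f$ is Gaussian. We denote its mean, covariance and variance by $\mu_j$, $k_j$ and $\sigma_j^2(x)$. Throughout, "Gaussian law" means a Gaussian law on $\mathbb R^D$ with all variances at most one.

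Our benchmark is
$$R_n^\star=\inf_\pi\mathbb E R_n(\pi),$$
where $\pi$ ranges over all sequential policies, that is, those with $\mathrm{fb}[t]=t-1$. These policies may know $n$ and have unlimited computing power. The sequence $R_n^\star$ is nondecreasing. We write $R^\star_{T,B}$ for the corresponding infimum with batches of size $B$.

### 3.3 Greedy and Thompson Regret

For a Gaussian law $P$ with mean $\mu$, define
$$\Delta_P(x)=\mathbb E_Pf(x^*)-\mu(x),\qquad \rho(P)=\min_x\Delta_P(x),\qquad \Psi(P)=\mathbb E_P\big[f(x^*)-\mu(x^*)\big].$$
Thus $\rho(P)$ is the expected regret of a greedy action. The quantity $\Psi(P)$ is the expected regret of a Thompson sample, that is, of an independent copy of $x^*$. In particular, $0\le\rho(P)\le\Psi(P)$.

Put $\rho_0=\rho(P_0)=R_1^\star$ and $\Psi_0=\Psi(P_0)$. If $\mu_0=0$, both equal $\mathbb E\max f$.

Let $W$ be a fixed list of actions, with repetitions allowed. Let $\mu_W$ be the posterior mean obtained from $P$ after one noisy observation of each entry. The expected Thompson regret after these observations is
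$$\Psi(P;W)=\mathbb E_P\big[f(x^*)-\mu_W(x^*)\big].$$
When $W$ is random, $\Psi(P;W)$ denotes this function evaluated at $W$. We write $U+W$ for the concatenation of two lists.

### 3.4 The GP-BUCB Approach

GP-BUCB selects
$$x_t\in\operatorname*{argmax}_{x\in D}\big[\mu_{\mathrm{fb}[t]}(x)+\beta_t^{1/2}\sigma_{t-1}(x)\big].\tag{1}$$
Let $\gamma_T$ be the largest mutual information between $f$ and $T$ observations, and let $C_1=8/\log(1+\sigma^{-2})$. By Lemmas 5.3 and 5.4 of Srinivas et al. (2010), every sequence of actions satisfies
$$\sum_{t=1}^T\sigma_{t-1}^2(x_t)\le C_1\gamma_T/4.\tag{2}$$
Suppose that the pending observations never carry more than $C$ nats about any $f(x)$. Theorem 2 of Desautels et al. (2014) states that, for suitable $\beta_t$ and with probability at least $1-\delta$,
$$R_T\le\sqrt{C_1Te^{2C}\alpha_T\gamma_T}+2\quad\text{for all }T.\tag{3}$$
In its Case 1, $D$ is finite and $\alpha_T\asymp\log(|D|T/\delta)$. In its Case 2, $D\subset\mathbb R^d$ is compact and convex, and the suprema of the partial derivatives of $f$ have Gaussian tails.

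## 4. The GP-BTG Algorithm and Regret Bounds

Section 4.1 describes the algorithm, Section 4.2 states the main theorem, and Section 4.3 draws its consequences.

### 4.1 GP-BTG: An Overview

Let $U_t=(x_{\mathrm{fb}[t]+1},\dots,x_{t-1})$ list the pending actions. The *Thompson gradient* of $x$ is
$$g_t(x)=\Psi(P_{\mathrm{fb}[t]};U_t)-\Psi(P_{\mathrm{fb}[t]};U_t+x).$$
It measures how much an observation at $x$, in addition to those already under way, is expected to raise the posterior mean *of the true maximizer*. The knowledge gradient instead measures the rise in the maximum of the posterior mean. Our rule is
$$x_t\in\operatorname*{argmax}_{x\in D}\big[\mu_{\mathrm{fb}[t]}(x)+t\,g_t(x)\big].\tag{4}$$

> **Algorithm 1: GP-BTG**
>
> **Input:** decision set $D$, prior $P_0$, noise variance $\sigma^2$.
>
> For $t=1,2,\dots$:
> 1. Compute $P_{\mathrm{fb}[t]}$ from the observations received.
> 2. Compute $g_t$ from $P_{\mathrm{fb}[t]}$ and the pending actions.
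> 3. Submit the action $x_t$ given by (4).

As in GP-BUCB, pending actions affect the next choice through their locations. The following proposition makes this dependence explicit. Given a Gaussian law $P$, write $f(x)=\mu(x)+\langle\phi_x,\theta\rangle$, with $\theta\sim\mathcal N(0,I)$ and $\|\phi_x\|\le1$. Set
$$H=\mathbb E[\phi_{x^*}\theta^{\top}],\qquad S_W=\Big(I+\sigma^{-2}\sum_{x\in W}\phi_x\phi_x^\top\Big)^{-1},\qquad\kappa=1+\sigma^{-2}.$$

**Proposition 1.** *The matrix $H$ is symmetric and positive semidefinite, and $\Psi(P;W)=\operatorname{tr}(HS_W)$. Adding actions to $W$ cannot increase $\Psi(P;W)$. Moreover, for all lists $U$ and $W$,*
$$\Psi(P;U)-\Psi(P;W)\le\kappa\sum_{x\in W}\big[\Psi(P;U)-\Psi(P;U+x)\big].$$

**Proof.** The function $F(\theta)=\max_x[\mu(x)+\langle\phi_x,\theta\rangle]$ is convex and Lipschitz, with gradient $\phi_{x^*}$ almost everywhere. Hence $v\mapsto\mathbb EF(\theta+v)$ is smooth and convex. Differentiating the Gaussian density shows that its Hessian at zero is $\mathbb E[\nabla F(\theta)\theta^\top]=H$. This proves the first claim.

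After observing $W$, the posterior mean of $\theta$ is $(I-S_W)\theta$ plus centered noise independent of $\theta$. Therefore $\Psi(P;W)=\mathbb E\langle\phi_{x^*},S_W\theta\rangle=\operatorname{tr}(HS_W)$. Monotonicity follows from $S_{U+W}\preceq S_W$.

Finally, $(I+A)^{-1}\succeq I-A$ for $A\succeq0$, so
$$S_U-S_W\preceq S_U-S_{U+W}\preceq\sigma^{-2}\sum_{x\in W}S_U\phi_x\phi_x^\top S_U\preceq\kappa\sum_{x\in W}(S_U-S_{U+x}).$$
The last step uses $S_U-S_{U+x}=S_U\phi_x\phi_x^\top S_U/(\sigma^2+\phi_x^\top S_U\phi_x)$. Multiply by $H$ and take traces. ∎

Thus $\Psi(P;\cdot)$ is a weighted A-optimal design criterion. The last inequality is a form of the approximate submodularity known for such criteria (Bian et al., 2017).

### 4.2 General Regret Bound

**Theorem 2.** *Fix $T\ge1$ and let $L=6\log(4|D|T)$. Suppose that, for some $B\ge1$,*
$$d_s\le B-1+\frac{s}{4L}\qquad\text{for all }s\le T.\tag{5}$$
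*Then, for every Gaussian law $P_0$, GP-BTG satisfies both*
$$\mathbb ER_T\le90\,\kappa L^2\sum_{n=1}^T\frac{R_n^\star}{n}+4L(B-1)\Psi_0+2\tag{6}$$
*and*
$$\mathbb ER_T\le8\sqrt{\kappa C_1T\gamma_T\log|D|}+(B-1)\Psi_0.\tag{7}$$

**Proof.** See Appendix A. ∎

Inequality (6) is the main result. Its sum is at most $(1+\log T)R_T^\star$. Any bound on the expected regret of any sequential algorithm, for any prior, therefore transfers to GP-BTG. The algorithm uses none of $T$, $B$, $L$ or $R_n^\star$.

Inequality (7) shows that the extra logarithms are not paid on priors for which (3) is already accurate. It has no factor $e^C$, and it has $\log|D|$ in place of $\alpha_T$. For a zero-mean prior, its additive term is no more than the regret that every policy incurs in its first batch.

The proof of (6) rests on one observation. Suppose an adaptive policy can find a nearly optimal action. Simulate it on an independent draw from the current posterior, and record the actions it takes. Playing that list *without adaptation* removes a fraction of order $1/L$ of the Thompson regret. GP-BTG never performs this simulation, but its index is at least the average index over the list.

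### 4.3 Corollary Regret Bounds

With batches of size $B\le T$, the first $B$ actions are independent of $f$. Also, every batch policy is a sequential policy. Hence
$$R^\star_{T,B}\ge\max\{R_T^\star,\ B\rho_0\}.\tag{8}$$

**Corollary 3.** *There is a universal constant $c$ such that GP-BTG has the following properties for every prior.*

1. *With batches of size $B\le T$, $\ \mathbb ER_T\le c\,(\kappa L^3R^\star_{T,B}+1)$.*
2. *There is a schedule of at most $cL\log(2T)$ batches, depending only on $|D|$ and $T$, under which $\mathbb ER_T\le c\,(\kappa L^3R_T^\star+1)$.*
3. *Suppose $d_s\le B-1$ for all $s$, and let $\mathcal B_T$ be the smaller of the bounds (6) and (7). With probability at least $1-\delta$, we have $R_T\le2\delta^{-1}\log_2^2(4T)\,\mathcal B_{2T}$ for all $T$.*

**Proof.** Lemma 8(a) below gives $\Psi_0\le L(\rho_0+\epsilon)$, where $L^2T\epsilon=O(1)$. Part 1 then follows from (6) and (8).

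For part 2, give the batch that starts in round $s$ the length $1+\lfloor s/(4L)\rfloor$. Then (5) holds with $B=1$, and successive starting times grow by a factor of at least $1+1/(4L)$.

For part 3, apply Markov's inequality to $R_{2^i}$ with failure probability $\delta/(2(i+1)^2)$ for each $i\ge0$. Both $R_T$ and $\mathcal B_T$ are nondecreasing in $T$. ∎

Part 3 is uniform in time, like (3), but its dependence on $\delta$ is worse.

The next corollary covers Case 2 of (3), where its hypothesis holds with exponent $\alpha=1$. It also covers rough priors such as Brownian motion.

**Corollary 4.** *Let $D\subset\mathbb R^d$ be compact. Suppose that $|f(x)-f(x')|\le\Lambda\|x-x'\|_1^\alpha$ for all $x,x'$, where $\alpha\in(0,1]$ and $\mathbb E\Lambda^2<\infty$. Run GP-BTG on a $T^{-2/\alpha}$-net $D_T\subseteq D$ with $\log|D_T|=O((d/\alpha)\log(2T))$. Then Theorem 2 holds with $|D_T|$ in place of $|D|$, up to an additive constant independent of $T$ and $B$. Here $R_T$ and $R_n^\star$ refer to the problem on all of $D$.*

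**Proof.** See Appendix A.4. ∎

## 5. Selecting Whole Blocks

The factor $\kappa$ is large when the noise is small. It arises only because GP-BTG optimizes one action at a time, and it disappears if whole lists are optimized.

The block algorithm runs $\lceil2L\rceil$ blocks of each length $n=1,2,4,\dots$ in turn. At the start of a block, let $P$ be the posterior given all earlier blocks. The algorithm plays a list $W\in D^n$ that minimizes
$$J(P;W)=\frac1n\sum_{x\in W}\Delta_P(x)+4L\,\Psi(P;W).\tag{9}$$
It then plays a maximizer of $\mu_0$ for $B-1$ rounds and discards those outcomes.

**Theorem 5.** *Suppose $t-\mathrm{fb}[t]\le B$ for all $t$. For every prior and every $\sigma>0$, the block algorithm satisfies*
$$\mathbb ER_T\le c\,\big(L^3R_T^\star+L^2(B-1)\rho_0+1\big),$$
*where $c$ is a universal constant.*

**Proof.** See Appendix B. ∎

Together with (8), this determines the optimal batch regret of every Gaussian prior. For $B\le T$ it is $R_T^\star+B\rho_0$, up to a factor $O(L^3)$ and an additive constant. We do not claim that (9) can be minimized efficiently.

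## 6. Computing the Decision Rule

The rank-one update of the posterior mean gives
$$g_t(x)=\mathbb E\left[\frac{k_{t-1}(x,x^*)\,\big(f(x)-\mu_{t-1}(x)\big)}{\sigma^2+\sigma_{t-1}^2(x)}\;\middle|\;\mathcal F_{\mathrm{fb}[t]}\right].$$
To estimate this, draw $f$ from $P_{\mathrm{fb}[t]}$, simulate the pending observations, and evaluate the fraction. Since $|k_{t-1}(x,x^*)|\le\sigma_{t-1}(x)$, the fraction has second moment at most one. An average $\hat g_t$ of $N$ independent draws therefore satisfies
$$\mathbb E\max_x|\hat g_t(x)-g_t(x)|\le\sqrt{|D|/N}.$$

With $N=|D|t^6$, using $\hat g_t$ in (4) lowers the expected true index of the chosen action by at most $2/t^2$. The proof of Theorem 2 uses the optimality of $x_t$ only in (12), so both bounds increase by less than 4. The resulting algorithm runs in time polynomial in $|D|$ and $T$. We have not tried to optimize the sample size.

## 7. Examples

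The first example shows that (6) can improve on (3) polynomially, and that a new decision rule is needed. It uses an informative but poor action, in the manner of Lattimore and Szepesvári (2017).

**Proposition 6.** *Let $\sigma=1$. For every sufficiently large $T$, there is a prior on $T+3$ actions such that the following hold for all batch sizes $B\le T^{3/4}$.*

1. *GP-BTG has $\mathbb ER_T=O(T^{1/4}\log^{7/2}T)$.*
2. *The right side of (3) is $\Omega(T)$.*
3. *Rule (1), with any choice of $\beta_t\ge0$, has $\mathbb ER_T\ge\sqrt T/12$. So does Thompson sampling.*

The second example shows that a logarithmic loss is unavoidable. It is a branching random walk, a model whose query complexity was studied by Addario-Berry and Maillard (2020).

**Proposition 7.** *There are a constant $c>0$ and a sequence of problems with zero-mean priors, $\sigma=1$ and $L\to\infty$, for which*
$$R^\star_{T,B}\ge cL^{1/4}\,(R_T^\star+B\rho_0+1).$$

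Both propositions are proved in Appendix C.

## 8. Conclusions

For rewards drawn from a GP, the information gain in the GP-BUCB bound can be replaced by the Bayes-optimal sequential regret itself. Up to logarithmic factors, parallelism then costs one uninformed batch, and a single parameter-free rule attains this for every prior. The best possible factor lies between $L^{1/4}$ and $L^3$. Determining it, and finding an analogue for high quantiles of the regret, remain open.

## Appendix A. Proof of Theorem 2

We first prove two general facts about Gaussian laws, and then apply them to finite and continuous decision sets. Throughout,
$$\ell=L-1,\qquad\epsilon=|D|^2e^{-\ell/2}=\frac{\sqrt e}{64|D|T^3}.$$
Note that $\ell\ge2$, $\ 9LT\epsilon\le2$, and $L^2T\epsilon=O(1)$.

### A.1 Dilating a Gaussian Law

The first lemma controls how fast the expected maximum grows when the random part of $f$ is scaled up. It is related to Nazarov's (2003) bound on the Gaussian surface area of a polytope. We give a direct proof by standard softmax smoothing.

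**Lemma 8.** *Let $f\sim P$, a Gaussian law.*

*(a) We have $\Psi(P)+\epsilon\le L(\rho(P)+\epsilon)$.*

*(b) Every random action $X$, with any dependence on $f$, satisfies*
$$\mathbb E\Delta_P(X)\le2(\Psi(P)+\epsilon)+L\,\mathbb E[f(x^*)-f(X)].$$

**Proof.** Let $Z=f-\mu$, and let $v_{ab}\le2$ be the standard deviation of $Z_a-Z_b$. For $s\ge0$ and $\beta>0$, define
$$G(s)=\mathbb E\max_a(\mu_a+sZ_a),\qquad G_\beta(s)=\frac1\beta\,\mathbb E\log\sum_ae^{\beta(\mu_a+sZ_a)}.$$
Let $p_a\propto e^{\beta(\mu_a+sZ_a)}$ be the softmax weights. Differentiating, and using Gaussian integration by parts for the first derivative, we obtain
$$G_\beta'(s)=\mathbb E\sum_ap_aZ_a=s\beta\sum_{a<b}v_{ab}^2\,\mathbb E[p_ap_b],\qquad G_\beta''(s)=\beta\sum_{a<b}\mathbb E\big[p_ap_b(Z_a-Z_b)^2\big].$$

Fix $s>0$. For a pair with $v_{ab}>0$, write $Z_a-Z_b=v_{ab}z$, where $z$ has the standard normal density $\varphi$. Split the pair's term in $G''_\beta$ according to whether $z^2\le\ell$. The parts with $z^2\le\ell$ sum to at most $\ell G'_\beta(s)/s$.

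For the other parts, let $q(u)=e^u/(1+e^u)^2$, which integrates to one. Then
$$p_ap_b\le\frac{p_ap_b}{(p_a+p_b)^2}=q\big(\beta(\mu_a-\mu_b+sv_{ab}z)\big).$$
Since $z^2\varphi(z)\le\ell e^{-\ell/2}$ whenever $z^2>\ell\ge2$, integration over $z$ gives
$$\beta v_{ab}^2\,\mathbb E\big[p_ap_bz^2\mathbf 1\{z^2>\ell\}\big]\le\frac{v_{ab}}{s}\,\ell e^{-\ell/2}.$$
Summing over pairs yields $sG_\beta''(s)\le\ell\,(G_\beta'(s)+\epsilon)$. Equivalently, $s^{-\ell}(G'_\beta(s)+\epsilon)$ is nonincreasing.

As $\beta\to\infty$, we have $G_\beta\to G$. Two actions tie with positive probability only if their rewards agree almost surely. Hence $G_\beta'(1)\to\mathbb EZ_{x^*}=\Psi(P)$ by dominated convergence.

Integrating $G'_\beta(s)+\epsilon$ over $[0,1]$ and passing to the limit gives
$$\rho(P)+\epsilon=G(1)-G(0)+\epsilon\ge\frac{\Psi(P)+\epsilon}{\ell+1},$$
which is (a).

Integrating over $[1,1+1/\ell]$ instead, and using $s^\ell\le e^{\ell(s-1)}$, gives
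$$G(1+1/\ell)-G(1)\le(e-1)(\Psi(P)+\epsilon)/\ell.$$
On the other hand, $G(1+1/\ell)\ge\mathbb Ef(X)+\mathbb EZ_X/\ell$. Therefore
$$\mathbb EZ_X\le2(\Psi(P)+\epsilon)+\ell\,\mathbb E[f(x^*)-f(X)].$$
Part (b) follows because $\mathbb E\Delta_P(X)=\mathbb E[f(x^*)-f(X)]+\mathbb EZ_X$. ∎

### A.2 Replacing an Adaptive Policy by a List

The next lemma is the central step. Its proof constructs an action that is independent of everything the policy has seen, yet is nearly optimal unless the policy's list of actions is informative.

**Lemma 9.** *Run any sequential policy for $n$ rounds with $f\sim P$, a Gaussian law. Let $W$ be the list of its actions and $P'$ its final posterior. Then*
$$\Psi(P)-\mathbb E\Psi(P;W)\ge\frac{\Psi(P)}{L}-2\big(\mathbb E\rho(P')+\epsilon\big).$$

**Proof.** Use the representation of Section 4.1. Given the policy's history, $\theta\sim\mathcal N(m,S_W)$, where the posterior mean $m$ satisfies $\mathbb Em=0$. Hence
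$$\xi=S_W^{-1/2}(\theta-m)$$
is standard normal and independent of the history. Let $X$ be the first maximizer of $x\mapsto\mu(x)+\langle\phi_x,\xi\rangle$. The pair $(X,\xi)$ has the law of $(x^*,\theta)$ and is independent of $(m,W)$.

Independence gives $\mathbb E\langle\phi_X,m\rangle=0$, so
$$\mathbb E\Delta_{P'}(X)=\mathbb Ef(x^*)-\mathbb E\mu(x^*)=\Psi(P).\tag{10}$$
It also gives
$$\mathbb Ef(X)=\mathbb E\mu(X)+\mathbb E\langle\phi_X,S_W^{1/2}\xi\rangle=\mathbb E\mu(x^*)+\mathbb E\operatorname{tr}(HS_W^{1/2}).$$
Since $0\prec S_W\preceq I$, we have $S_W^{1/2}\succeq S_W$. Proposition 1 therefore implies
$$\mathbb E[f(x^*)-f(X)]\le\Psi(P)-\mathbb E\Psi(P;W).\tag{11}$$

Conditionally on the history, apply Lemma 8(b) to $P'$ and $X$, and then apply Lemma 8(a) to $P'$. Taking expectations and substituting (10) and (11) yields
$$\Psi(P)\le2L\big(\mathbb E\rho(P')+\epsilon\big)+L\big(\Psi(P)-\mathbb E\Psi(P;W)\big).$$
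Divide by $L$. ∎

We must also account for the regret incurred by playing the list. Recall $J$ from (9).

**Lemma 10.** *In the setting of Lemma 9, let $n\ge1$ and let $n\bar r$ be the policy's expected cumulative regret. Then*
$$\mathbb EJ(P;W)\le(4L-2)\Psi(P)+9L(\bar r+\epsilon).$$

**Proof.** Applying Lemma 8(b) to each action of the policy gives
$$\mathbb E\,\frac1n\sum_{x\in W}\Delta_P(x)\le2(\Psi(P)+\epsilon)+L\bar r.$$
Every entry of $W$ is determined by the final history, so
$$\mathbb E\rho(P')\le\mathbb E\,\frac1n\sum_{x\in W}\Delta_{P'}(x)=\bar r.$$
Lemma 9 then gives $4L\,\mathbb E\Psi(P;W)\le(4L-4)\Psi(P)+8L(\bar r+\epsilon)$. Add this to the first inequality. ∎

### A.3 Case 1: Finite D

**Proof of Theorem 2.** We reduce the regret to a one-round quantity, and then bound that quantity using two different comparison lists.

*Step 1: Telescoping.* Define
$$\psi_t=\mathbb E\Psi(P_t),\qquad e_t=\psi_{\mathrm{fb}[t]}-\psi_{t-1},\qquad V=\sum_{t=1}^T\psi_{t-1}.$$
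In round $t$, write $j=\mathrm{fb}[t]$. The actions $x_{j+1},\dots,x_t$ are $\mathcal F_j$-measurable. Hence
$$\mathbb E\Psi(P_j;U_t)=\psi_{t-1},\qquad \mathbb Eg_t(x_t)=\psi_{t-1}-\psi_t.$$
By Proposition 1, $g_t\ge0$, so $\psi_t$ is nonincreasing and $e_t\ge0$. Summation by parts gives $\sum_{t\le T}t(\psi_{t-1}-\psi_t)\le V$.

Let $a_t=\mathbb E\min_x[\Delta_{P_j}(x)-t\,g_t(x)]$. By (4), the minimum is attained at $x_t$. The expected regret of round $t$ is therefore $a_t+t(\psi_{t-1}-\psi_t)$, and
$$\mathbb ER_T\le V+\sum_{t=1}^Ta_t.\tag{12}$$
Also, $e_t=\sum_{\mathrm{fb}[t]<s<t}(\psi_{s-1}-\psi_s)$. Assumption (5) gives
$$\sum_{t=1}^Te_t\le\sum_{s=1}^Td_s(\psi_{s-1}-\psi_s)\le(B-1)\Psi_0+\frac V{4L}.\tag{13}$$

*Step 2: Comparison with a list.* Let $W$ be any list of $n\ge1$ actions, and let $0\le\lambda\le t/(\kappa n)$. Bound the minimum by the average over $W$, and use $g_t\ge0$ and Proposition 1. This gives
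$$\min_x\big[\Delta_{P_j}(x)-t\,g_t(x)\big]\le\frac1n\sum_{x\in W}\Delta_{P_j}(x)+\lambda\Psi(P_j;W)-\lambda\Psi(P_j;U_t).\tag{14}$$
The inequality holds for all such lists simultaneously, so we may average it over a random one.

*Step 3: Proof of (6).* Let $N=\lceil4\kappa L\rceil$ and $n_t=\max\{1,\lfloor t/N\rfloor\}$. We claim that
$$a_t\le-2\psi_{t-1}+4Le_t+9L\Big(\frac{R^\star_{n_t}}{n_t}+\epsilon\Big).\tag{15}$$

Suppose first that $t\ge N$. Take any sequential policy $\pi$. For the analysis only, run it from scratch for $n_t$ rounds on the same $f$, with fresh noise and fresh randomness. Let $W$ list its actions.

Conditionally on $\mathcal F_j$, this is a sequential policy facing the Gaussian law $P_j$, so Lemma 10 applies. Its conditional average regret has expectation $\mathbb ER_{n_t}(\pi)/n_t$. Inequality (14) with $\lambda=4L$ therefore gives
$$a_t\le(4L-2)\psi_j-4L\psi_{t-1}+9L\Big(\frac{\mathbb ER_{n_t}(\pi)}{n_t}+\epsilon\Big).$$
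Substituting $\psi_j=\psi_{t-1}+e_t$ and taking the infimum over $\pi$ proves (15).

If $t<N$, then $a_t\le\mathbb E\rho(P_j)\le\rho_0=R_1^\star$. Lemma 8(a) gives $\psi_{t-1}\le\Psi_0\le L(R_1^\star+\epsilon)$. So (15) holds in this case too.

Now sum (15) and apply (12) and (13). The multiples of $V$ cancel, leaving
$$\mathbb ER_T\le4L(B-1)\Psi_0+9L\sum_{t=1}^T\frac{R^\star_{n_t}}{n_t}+9LT\epsilon.$$
Each value of $n_t$ occurs at most $2N\le10\kappa L$ times, and $9LT\epsilon\le2$. This proves (6).

*Step 4: Proof of (7).* Here we compare with Thompson sampling, in the spirit of Russo and Van Roy (2014). Let $n=\lfloor t/(3\kappa)\rfloor$. Given $\mathcal F_j$, let $W$ consist of $n$ independent copies of $x^*$, independent of $f$.

Work conditionally on $\mathcal F_j$, in the representation of Section 4.1 for $P_j$. For each action with $\Pr(x^*=a)>0$, let $u_a=\mathbb E[\theta\mid x^*=a]$. Jensen's inequality gives
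$$\Pr(x^*=a)\,e^{\|u_a\|^2}\le\mathbb Ee^{\langle u_a,\theta\rangle}=e^{\|u_a\|^2/2}.$$
Since the entropy of $x^*$ is at most $\log|D|$, it follows that $\mathbb E\|u_{x^*}\|^2\le2\log|D|$.

Next, $\|S_W\phi_x\|^2\le\phi_x^\top S_W\phi_x$, which is the posterior variance at $x$ after observing $W$. Along an i.i.d. sequence of actions, the expected posterior variance of the next action is nonincreasing. Conditioning on $\mathcal F_j$ only lowers variances, so (2) gives
$$\mathbb E\|S_W\phi_{x^*}\|^2\le\frac{C_1\gamma_{n+1}}{4(n+1)}.$$
We have $t/(3\kappa)\le n+1\le T$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Psi(P_j;W)=\mathbb E\langle S_W\phi_{x^*},u_{x^*}\rangle\le b_t:=\sqrt{\frac{3\kappa C_1\gamma_T\log|D|}{2t}}.$$

If $n\ge1$, then (14) with $\lambda=3$ gives
$$a_t\le\psi_j+3b_t-3\psi_{t-1}=-2\psi_{t-1}+e_t+3b_t.$$
If $n=0$, the same bound holds, because $a_t\le\psi_j$ and $\psi_{t-1}\le\psi_j\le b_t$. Sum over $t$ and apply (12) and (13). Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $6\sqrt{3/2}<8$, we obtain (7). ∎

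### A.4 Case 2: Continuous D

**Proof of Corollary 4.** Let $[x]$ be a nearest point of $D_T$ to $x$. Then $|f(x)-f([x])|\le\omega:=\Lambda T^{-2}$. Also, $\max f-\min f\le\Lambda\operatorname{diam}(D)^\alpha$.

Given a sequential policy $\pi$ on $D$, define a policy on $D_T$ that plays $[x]$ whenever $\pi$ requests $x$, and passes the observation to $\pi$. Condition on $f$. Over $n\le T$ rounds, the laws of the requests in the original and modified runs have Kullback–Leibler divergence at most $n\omega^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $\sqrt n\,\omega/(2\sigma)$. Consequently,
$$R_n^\star(D_T)\le R_n^\star(D)+n\,\mathbb E\Big[\omega+\Lambda\operatorname{diam}(D)^\alpha\frac{\sqrt n\,\omega}{2\sigma}\Big]=R_n^\star(D)+O(nT^{-3/2}).$$

Apply Theorem 2 on $D_T$. Replacing $R_n^\star(D_T)$ by $R_n^\star(D)$ adds $O(L^2T^{-1/2})=O(1)$. Measuring regret against the maximum over $D$ adds at most $T\,\mathbb E\omega=O(1)$. Finally, the information gain on $D_T$ is at most that on $D$. ∎

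## Appendix B. Proof of Theorem 5

Let $m=\lceil2L\rceil$ and $I=\lfloor\log_2T\rfloor$. The blocks of lengths $1,2,\dots,2^I$ cover at least $T$ rounds, so it suffices to bound the regret of this whole schedule. The waiting periods ensure that each block is fully observed before the next one starts.

Consider a block of length $n$ with expected regret $r$. Let $\psi$ and $\psi^+\le\psi$ be the expected values of $\Psi$ before and after it. As in Step 3 of Appendix A.3, apply Lemma 10 to a fresh run of an arbitrary sequential policy, and take the infimum over policies. Since the algorithm minimizes $J$,
$$r+4Ln\,\psi^++2n\,\psi\le4Ln\,\psi+9L(R_n^\star+n\epsilon).$$

Sum this over the $m$ blocks of length $n$. Let $\psi_{\rm in}$ be the value before the first of them and $\psi_{\rm out}$ the value after the last. The terms $2n\psi$ sum to at least $4Ln\,\psi_{\rm out}$, so
$$\sum r+4L(2n)\,\psi_{\rm out}\le4Ln\,\psi_{\rm in}+9Lm(R_n^\star+n\epsilon).$$
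These inequalities telescope over $n=1,2,\dots,2^I$. Each waiting round costs $\rho_0$, and therefore
$$\mathbb ER_T\le4L\Psi_0+9Lm\big((I+1)R_T^\star+2T\epsilon\big)+m(I+1)(B-1)\rho_0.$$
The theorem follows from $\Psi_0\le L(R_1^\star+\epsilon)$, $\ I+1\le L$, and $L^2T\epsilon=O(1)$. ∎

## Appendix C. Proofs for the Examples

### C.1 Proof of Proposition 6

Let $\theta_0,\dots,\theta_T$ be independent standard normal variables, and let $s=1/(6\sqrt{\log T})$. The actions are $a_+,a_-,b,c_1,\dots,c_T$, with rewards
$$f(a_\pm)=\pm\theta_0/\sqrt T,\qquad f(b)=-1+s\theta_0,\qquad f(c_i)=-1+2s\theta_i.$$
Let $Q$ be the sum of the positive parts of $f(b),f(c_1),\dots,f(c_T)$. Each has expectation at most $e^{-1/(8s^2)}=T^{-9/2}$, so $\mathbb EQ\le T^{-3}$. Moreover,
$$|\theta_0|/\sqrt T\le f(x^*)\le|\theta_0|/\sqrt T+Q.$$

*Part 1.* Play $b$ for $n=\lceil T^{1/4}/s\rceil$ rounds, at an expected cost of at most 2 per round. Then play $a_+$ or $a_-$ according to the sign of the posterior mean of $\theta_0$. That mean is centered normal with variance $v=ns^2/(1+ns^2)$. Each later round therefore costs at most $(1-\sqrt v)/\sqrt T+T^{-3}$, and
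$$R_T^\star\le2n+\frac{\sqrt T}{ns^2}+1=O\big(T^{1/4}\sqrt{\log T}\big).$$
Since $\rho_0\le T^{-1/2}$, part 1 follows from (6) and Lemma 8(a).

*Part 2.* Observing every $c_i$ once shows that $\gamma_T\ge\frac T2\log(1+4s^2)=\Omega(T/\log T)$. Also, $\alpha_T=\Omega(\log T)$.

*Part 3.* Let $m_j=\mathbb E[\theta_0\mid\mathcal F_j]$. In any round $t\le T$ of rule (1), three facts hold:

- One of $a_\pm$ has a nonnegative index.
- Some $c_i$ is still unused, and has index $-1+2s\beta_t^{1/2}$.
- The index of $b$ is at most $-1+s(m_{\mathrm{fb}[t]}+\beta_t^{1/2})$.

Choosing $b$ thus requires both $m_{\mathrm{fb}[t]}+\beta_t^{1/2}\ge1/s$ and $m_{\mathrm{fb}[t]}\ge\beta_t^{1/2}$. Together these force $m_{\mathrm{fb}[t]}\ge1/(2s)$. By Doob's inequality for the submartingale $e^{m_j/(2s)}$, the probability that this ever happens is at most $T^{-9/2}$. Thompson sampling chooses $b$ at some round with probability at most $T\Pr(x^*=b)=o(1)$.

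If $b$ is never chosen, the posterior variance of $\theta_0$ stays at least $1/2$. For either algorithm, then, $\mathbb Em_j^2\le1/2+o(1)$ uniformly in $j\le T$. The expected reward of any round is at most $\mathbb E|m_{\mathrm{fb}[t]}|/\sqrt T+\mathbb EQ$. Hence, for large $T$,
$$\mathbb ER_T\ge\big(\sqrt{2/\pi}-\sqrt{1/2}-o(1)\big)\sqrt T\ge\sqrt T/12.\qquad∎$$

### C.2 Proof of Proposition 7

For a large integer $m$, set $h=m^2$, $\ b=\lceil e^h\rceil$, $\ B=b^2$, and $T=\lfloor m/4\rfloor B$. Let $D$ be the vertex set of the complete $b$-ary tree of depth $h$. Give the edges independent $\mathcal N(0,1/h)$ weights, and let $f(x)$ be the total weight of the path from the root to $x$. Then $\log|D|=h^2+O(1)$, so $L\asymp m^4$ and
$$\rho_0=\mathbb E\max f\le\sqrt{2\log|D|}=\sqrt2\,h+O(1).$$

A sequential policy can descend the tree by sampling each child of the current vertex $h^2$ times and moving to the child with the best average. Let $M_b$ be the expected maximum of $b$ independent standard normal variables, so that $M_b\ge\sqrt{2h}-1$ for large $m$. Each step gains $M_b/\sqrt{h+1}$ in expectation. The final vertex therefore has expected reward $\sqrt2\,h-O(m)$, and the policy plays it thereafter. The descent takes $bh^3\le B$ rounds, each with nonnegative expected reward. Hence
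$$R_T^\star+B\rho_0+1\le2B\rho_0+O(Tm)=O(Bh).$$

Now take any batch policy, and condition on the past and on the actions of its next batch. Call a vertex *active* if it lies on a root path of an action chosen so far, including this batch. There are at most $1+Th$ active vertices. Both before and after the batch, every vertex has the same posterior mean as its deepest active ancestor.

The batch changes the posterior mean of each active vertex by a centered Gaussian variable of variance at most one. It therefore raises the expected maximum of the posterior mean by at most $\sqrt{2\log(1+Th)}\le3m$. There are at most $m/4$ batches, so no round has expected reward above $3h/4$. Since $\mathbb E\max f\ge\sqrt2\,h-O(m)$, we conclude that $R^\star_{T,B}\ge Th/2=\Omega(mBh)$ for large $m$. ∎
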